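# Tail-Adaptive Confidence Bands for Distributional Treatment Effects with Scarce Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous inference on a distributional treatment effect when all $n$ units have a surrogate but only $N$ units, on average, have a primary outcome. Hirata et al. (2026) justify studentized bands for a cross-fitted estimator when the labeling probability and the variance are both bounded away from zero. We extend their theorem to the whole real line and to vanishing label fractions. We assume that labeling probabilities are comparable to their mean, that nuisance errors are small relative to the tail probability, and that the fitted CDFs are monotone or satisfy an entropy bound. The bands are asymptotically valid, and their coverage is exact under a variance condition at one central threshold. Suppose also that the efficient variance $\sigma^2(y)/n$ is of order $t/N$ at thresholds of tail probability $t$. The half-width in the tails is then asymptotic to

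$$\sigma(y)\sqrt{\kappa\log\log\min(1/t,\,Nt)/n}$$

for any chosen $\kappa>2$, as long as $Nt$ dominates a diverging pseudo-count. For continuous outcomes, a local minimax bound shows that no band can use $\kappa<2$, at any depth in the tail. A second lower bound shows that the usual $o(n^{-1/2})$ product rate does not allow any uniformly valid procedure to attain these widths.

## 1 Introduction

Comparisons of two models or treatments often turn on rare outcomes. An update may leave typical quality unchanged while doubling the frequency of very poor responses. Automated scores are available for every response, but human ratings are few, and the labeled fraction shrinks as automated evaluation grows. An evaluator therefore needs a confidence band that stays informative where both events and labels are scarce.

Hirata et al. (2026) develop an efficient surrogate-assisted estimator of the distributional treatment effect (DTE), the difference between two potential-outcome CDFs. Their main theorem gives a Gaussian-process limit and multiplier bands under a fixed lower bound on the labeling probability. Their studentized band applies on a fixed set where the variance is bounded below. Their unstudentized band covers the whole line but has constant width of order $n^{-1/2}$. At a threshold with tail probability $t$, the standard error is at most of order $\sqrt{t/n}$, so that band loses a factor of order at least $t^{-1/2}$.

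Studentizing everywhere raises three difficulties. The studentized Gaussian process is typically unbounded. The normal approximation fails when few labels lie beyond the threshold. Finally, a nuisance bias of order $o(n^{-1/2})$ can exceed the standard error in the tails.

We keep their estimator and change its calibration. Theorem 1 gives a weighted Gaussian approximation and whole-line bands under tail-relative nuisance conditions, for any label fraction with $N\to\infty$. It contains their main theorem as a special case. Theorem 2 shows that the leading constant of the tail width is optimal for continuous outcomes with nondegenerate tail variance. Theorem 3 shows that the order of our product-rate condition cannot be relaxed when only bounds on the nuisance errors are known.

## 2 Related Work

**Surrogate-assisted inference with scarce labels.** The model, the estimator, and the algebraic expansions of its score come from Hirata et al. (2026), who build on Kallus and Mao (2025). Wang (2026) gives uniform inference for transported distributional effects. Vanishing label fractions have been studied for finite-dimensional targets by Kallus and Mao (2025), Zhang et al. (2023), and Testa et al. (2025). The last two allow more uneven labeling probabilities than we do. Zhang (2018) and Deuber et al. (2024) treat extremal quantile effects at specified sequences of levels. Our bands cover the center and all tail scales at once.

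**Tail-adaptive bands for distribution functions.** For a directly observed sample, Owen (1995) and Dümbgen and Wellner (2023) construct bands that narrow in the tails. The latter paper is the closest methodological predecessor. We borrow its additive iterated-logarithm correction, which follows Dümbgen and Spokoiny (2001). Cai et al. (2026) obtain anytime-valid full-domain bands and minimax constants for such samples. They use variance regularization and rank-dependent error spending, and both have analogues here. Mineiro and Howard (2023) and Hultberg et al. (2026) give finite-sample bands with known importance weights. None of these results concerns an efficient score with learned nuisances.

**Proof techniques.** Weighted weak convergence and peeling over variance scales are classical (O'Reilly, 1974; Alexander, 1987). Using monotonicity to control the entropy of fitted curves is also a known device; see Westling et al. (2024). Theorem 2 uses the Bayesian argument of local asymptotic minimax theory in growing dimension. Theorem 3 localizes the random-sign constructions of Robins et al. (2009), Balakrishnan et al. (2023), and Jin and Syrgkanis (2024) to a rare event.

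## 3 Observation Model and Estimand

A record is $O=(X,W,S,R,RY)$. It consists of covariates $X$, an arm $W\in\{0,1\}$, a surrogate $S$, a label indicator $R$, and the outcome $Y=Y(W)$ when $R=1$. The target is

$$\Delta(y)=F_1(y)-F_0(y),\qquad F_w(y)=P\{Y(w)\le y\},$$

on a nonrandom set $\mathcal Y\subseteq\mathbb R$. Both $P$ and $\mathcal Y$ may depend on $n$, and $Y$ may have atoms. Put $r=P(R=1)$ and $N=nr$. Throughout, $\epsilon\in(0,1)$ is a fixed constant.

**Assumption 1 (Sampling and treatment overlap).** The $n$ records are i.i.d., $Y(w)\perp W\mid X$, and $\pi_w(X)=P(W=w\mid X)\ge\epsilon$.

**Assumption 2 (Scarce labels).** We have $R\perp Y\mid X,W,S$. The probability $\rho=P(R=1\mid X,W,S)$ satisfies $\epsilon r\le\rho\le r/\epsilon$, and $N\to\infty$.

Write $I_w=\mathbf 1\{W=w\}$ and $Z_y=\mathbf 1\{Y\le y\}$. The conditional CDFs are

$$\mu_w(y,X)=\mathbb E[Z_y\mid X,W=w],\qquad \nu_w(y,X,S)=\mathbb E[Z_y\mid X,W=w,S].$$

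We locate a threshold by its position among the labeled outcomes:

$$H(y)=P(Y\le y\mid R=1),\qquad t(y)=\min\{H(y),1-H(y)\},\qquad m(y)=Nt(y).$$

Thus $m(y)$ is the expected number of labels beyond $y$.

## 4 Tail-Adaptive Calibration

The score of Hirata et al. (2026) is

$$\Psi_w(y)=\mu_w+\frac{I_w}{\pi_w}(\nu_w-\mu_w)+\frac{I_wR}{\pi_w\rho}(Z_y-\nu_w).$$

Let $\psi=\Psi_1-\Psi_0$. They show that $\varphi=\psi-\Delta$ is the efficient influence function. Write $\Omega(y,y')=P[\varphi(y)\varphi(y')]$ and $\sigma^2(y)=\Omega(y,y)$.

Split the sample, independently of the data, into a fixed number $K\ge2$ of nearly equal folds. Let $\widehat\psi_i$ be the score of unit $i$ with nuisances fitted outside its fold. Define

$$\widehat\Delta=\frac1n\sum_i\widehat\psi_i,\qquad \widehat\varphi_i=\widehat\psi_i-\widehat\Delta,\qquad \widehat\Omega(y,y')=\frac1n\sum_i\widehat\varphi_i(y)\widehat\varphi_i(y').$$

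The multiplier process is $\Delta^*=n^{-1}\sum_i\zeta_i\widehat\varphi_i$, where the $\zeta_i$ are independent Rademacher signs.

**Regularized variance.** Choose a deterministic pseudo-count $\beta=\beta_n\in[0,N]$ and a fixed ridge parameter $\lambda\ge0$. Put

$$z(y)=m(y)+\beta,\qquad v(y)=\frac{N^2\sigma^2(y)}n,\qquad s^2(y)=v(y)+\lambda m(y)+\beta.$$

The regularized standard error is $s(y)/N$.

**Depth correction.** Define

$$D(y)=\max\Big[1,\ \min\Big\{\log z(y),\ \log\frac{N}{z(y)}\Big\}\Big],\qquad \Lambda(y)=1+\log D(y).\tag{1}$$

The depth $D(y)$ counts the scales between $y$ and the nearer of two locations: the center of the distribution and the edge of the labeled sample. For fixed $\kappa>2$ and $D_0\ge1$, let

$$\gamma(D)=\sqrt{\kappa\max\{0,\log(D/D_0)\}}.$$

Finally, fix $\alpha\in(0,1)$ and a floor $c_0\in(0,\Phi^{-1}(1-\alpha/2))$.

> **Algorithm 1: Tail-adaptive simultaneous band**
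>
> 1. Compute $\widehat N=\sum_iR_i$ and $\widehat m(y)=\min\{\sum_iR_iZ_{yi},\ \sum_iR_i(1-Z_{yi})\}$.
> 2. Set $\widehat{\mathrm{SE}}^2(y)=\widehat\Omega(y,y)/n+\{\lambda\widehat m(y)+\beta\}/\widehat N^2$.
> 3. Obtain $\widehat D$ from (1) using $\widehat m+\beta$ and $\widehat N$. Set $\widehat\gamma=\gamma(\widehat D)$.
> 4. Let $\widehat c$ be the larger of $c_0$ and the conditional $(1-\alpha)$-quantile of $T^*=\sup_{\mathcal Y}\{|\Delta^*|/\widehat{\mathrm{SE}}-\widehat\gamma\}$.
>
> **Output:** $C_n(y)=\big[\widehat\Delta(y)\pm\{\widehat c+\widehat\gamma(y)\}\widehat{\mathrm{SE}}(y)\big]$.

## 5 Uniform Inference and Optimality

Norms are taken in $L^2(P)$ with the training sample held fixed. Let $z_*=\inf_{\mathcal Y}z$, and write $u_w=|\widehat\pi_w-\pi_w|+|\widehat\rho-\rho|/r$ for the weight error. We assume that suprema are measurable and that the fitted classes are pointwise measurable on every interval of thresholds. This holds for right-continuous fits.

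**Assumption 3 (Tail-relative nuisance accuracy).** There is a deterministic $a_n\to0$ such that, with probability tending to one, the following hold for every fold and arm.

(a) Fitted CDF values lie in $[0,1]$, $\epsilon\le\widehat\pi_w\le1$, and $\epsilon r\le\widehat\rho\le r/\epsilon$.

(b) For every $y\in\mathcal Y$,

$$r\|\widehat\mu_w-\mu_w\|^2+\|I_w(\widehat\nu_w-\nu_w)\|^2+\|I_w(Z_y-\mu_w)u_w\|^2\le a_n^2\,\frac{z(y)}N.$$

(c) For every $y\in\mathcal Y$,

$$\|\widehat\mu_w-\mu_w\|\,\|\widehat\pi_w-\pi_w\|+\|I_w(\widehat\nu_w-\nu_w)\|\,\frac{\|\widehat\rho-\rho\|}r\le a_n\frac{\sqrt{z(y)\Lambda(y)}}N.$$

(d) One of two complexity conditions holds.

- **(M)** The fits $\widehat\mu_w$ and $\widehat\nu_w$ are nondecreasing in $y$.
- **(E)** For fixed $A_1,A_2$, every finitely supported $Q$, and $0<x\le1$, the class $\{r\widehat\Psi_w(y):y\in\mathcal Y\}$ is covered by $(A_1/x)^{A_2}$ balls of $L^2(Q)$-radius $x\|r+R\|_{Q,2}$. In addition, $L_*=\log(2eN/z_*)$ satisfies $a_n^2L_*\to0$ and $L_*^2/z_*\to0$.

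With known weights, (c) and the last term of (b) vanish. A larger $\beta$ demands less accuracy in the extreme tails.

**Theorem 1 (Weighted Gaussian approximation and whole-line bands).** *Suppose Assumptions 1–3 hold and $z_*\to\infty$. In particular, $\mathcal Y=\mathbb R$ is allowed when $\beta\to\infty$.*

*(i) Uniformly over $\mathcal Y$,*

$$\widehat\Delta(y)-\Delta(y)=\frac1n\sum_i\varphi(y;O_i)+o_P\Big(\frac{\sqrt{z(y)\Lambda(y)}}N\Big),$$

*and $\sup_{y,y'}r|\widehat\Omega-\Omega|=o_P(1)$. Let $G$ be the centered Gaussian process with covariance $N^2\Omega/n$. Let $q=\sqrt z\,\phi(D)$, where $\phi:[1,\infty)\to[1,\infty)$ is fixed and continuous and $\phi(D)/\sqrt{\log D}\to\infty$. Then the bounded Lipschitz distance in $\ell^\infty(\mathcal Y)$ between $N(\widehat\Delta-\Delta)/q$ and $G/q$ tends to zero. The same holds for $N\Delta^*/q$ conditionally on the data, in probability.*

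*(ii) Suppose also that*

$$\liminf_n\ \inf_{\mathcal Y}\ s^2/z>0,\tag{2}$$

*which is automatic when $\lambda>0$. Then*

$$\liminf_n P\{\Delta(y)\in C_n(y)\text{ for all }y\in\mathcal Y\}\ge1-\alpha.$$

*The probability converges to $1-\alpha$ if some $y_n\in\mathcal Y$ satisfies*

$$t(y_n)\ge e^{-D_0},\qquad \liminf_n\frac{\sqrt{v(y_n)}}{s(y_n)}\ge\frac{c_0}{\Phi^{-1}(1-\alpha/2)}.\tag{3}$$

*(iii) Under (2), $\widehat c=O_P(1)$. Uniformly over $\mathcal Y$, the half-width is*

$$\{1+o_P(1)\}\,\frac{s(y)}N\,\{\widehat c+\gamma(D(y))\}=O_P\Big(\frac{\sqrt{z(y)\Lambda(y)}}N\Big).$$

*If $\lambda=0$, then along thresholds with $D(y)\to\infty$ and $\beta=o(m(y))$, the half-width is $\{1+o_P(1)\}\,\sigma(y)\sqrt{\kappa\log D(y)/n}$.*

The law may change with $n$, so the conclusions are uniform over any class on which the assumptions hold uniformly. At central thresholds the width is $O_P(N^{-1/2})$, with no logarithmic loss.

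**The variance conditions.** The last term of the score gives $v(y)\ge\epsilon N\,\mathbb E\operatorname{Var}(Z_y\mid X,W,S)$. Hence (2) holds with $\lambda=0$ whenever this expected conditional variance is at least a fixed fraction of $t(y)$. In words, tail events must not be almost perfectly predictable. When $\lambda=0$ and $\beta=o(N)$, the second part of (3) follows from (2) and the first part.

**Recovering the earlier theorem.** Fix $P$ and impose the assumptions of Hirata et al. (2026). With $\beta=N$ we have $z\asymp N$ and $D=1$. Their nuisance conditions then imply Assumption 3 with (E), and part (i) gives their process, covariance, and multiplier limits.

For their band, take $\mathcal Y$ with $\inf\sigma>0$, set $\beta=\lambda=0$, and take $D_0$ large. Since $v\le Cm$ by (7) below, again $z\asymp N$. With probability tending to one, $\widehat\gamma=0$ and the floor $c_0$ is inactive, so Algorithm 1 returns their band. Part (ii) gives its exact coverage without a separate quantile-regularity assumption.

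**Learners that are accurate in the tails.** The variance of a local empirical CDF shrinks with the tail probability, so ordinary smoothers can satisfy Assumption 3. Partition the range of $(X,S)$ into at most $k_n$ cells that refine a partition of the range of $X$. Let $\widehat\nu_w$ be the empirical CDF of the labeled arm-$w$ training outcomes in each cell. Let $\widehat\mu_w$ average $\widehat\nu_w$ over all arm-$w$ training units in each $X$-cell.

**Proposition 1 (Histogram learners).** *Suppose Assumptions 1–2 hold and each cell has probability at least $\epsilon/k_n$ in each arm. Suppose $\mu_w(y,\cdot)$ and $\nu_w(y,\cdot)$ vary by at most $h_n\sqrt{t(y)}$ within their cells, and $\delta_n^2=h_n^2+k_n\log N/N\to0$. Then, for $1\le\beta\le N$,*

$$\sup_{y\in\mathbb R}\frac N{z(y)}\Big\{\|\widehat\mu_w-\mu_w\|^2+\|I_w(\widehat\nu_w-\nu_w)\|^2\Big\}=O_P(\delta_n^2).$$

*Assumption 3 therefore holds on $\mathbb R$ if the weights are known. It also holds if they satisfy (a), $\|u_w\|_\infty=o_P(1)$, and $\delta_n\|u_w\|=o_P(N^{-1/2})$.*

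For these learners, $\beta$ may diverge arbitrarily slowly.

**Optimality of the width.** A band can be narrowed at one threshold by spending more error probability there, so the comparison must involve a range of thresholds. Let $m_n$ be any sequence with $d_n=\min\{\log m_n,\log(N/m_n)\}\to\infty$, and put

$$\mathcal W_n=\big\{y:\ |\log(NH(y)/m_n)|\le d_n/2\big\}.$$

With $\beta=0$, we have $\log D(y)\sim\log d_n$ on this window. The upper tail is symmetric. Let $\mathcal P_n$ contain the observed-data laws $P'$ that have the same $\pi$ and $\rho$ as $P$ and satisfy $|dP'/dP-1|\le e^{-d_n/8}$.

**Theorem 2 (Sharp local minimax constant).** *Suppose Assumptions 1–2 hold, $H$ is continuous, and $v\ge\epsilon m$ on $\mathcal W_n$. For data-dependent intervals $C(y)$, which may use knowledge of $P$, define*

$$p_n(C,\kappa')=\inf_{P'\in\mathcal P_n}P'\Big\{\Delta_{P'}(y)\in C(y)\text{ and }|C(y)|\le2\sigma(y)\sqrt{\tfrac{\kappa'\log d_n}{n}}\ \text{ for all }y\in\mathcal W_n\Big\}.$$

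*(i) If $0<\kappa'<2$, then $p_n(C,\kappa')\to0$ for every procedure.*

*(ii) If $\kappa'>\kappa>2$, then $p_n(C_n,\kappa')\to1$ for Algorithm 1 with $\mathcal Y=\mathcal W_n$ and $\beta=\lambda=0$, provided the fits satisfy Assumption 3 uniformly over $\mathcal P_n$. The nuisances of $P$ are such fits.*

Beyond the range of the data, width of order $1/N$ is unavoidable. Suppose $H(y)=0$, and move each arm-1 outcome below $y$ with probability $c/N$. This changes $\Delta(y)$ by $c/N$ and the law of the sample by at most $c$ in total variation. Our width there is $O_P(\sqrt{\beta\log\log\beta}/N)$.

**The product rate must be tail-relative.** The last result concerns procedures that are given nuisance fits together with bounds on their errors.

**Theorem 3 (Unavoidable product bias).** *Let $r\in(0,1/2]$, $\tau\in(0,1]$, and $\delta_1,\delta_2\in(0,1/4]$. There is a family $\mathcal Q$ of laws with exchangeable treatment and MAR labels, all with $\pi_w=1/2$, $P(R=1)=r$, $\rho/r\in[3/4,5/4]$, and $t(0)=\tau/2$, that has the following properties.*

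*(i) The nuisances of one member $P_0$, used as fits, satisfy under every member*

$$\|\widehat\mu_w-\mu_w\|\vee\|\widehat\nu_w-\nu_w\|\le2\delta_1\sqrt\tau,\qquad\|u_w\|\le\delta_2\sqrt\tau,\qquad\|u_w\|_\infty\le\delta_2.$$

*(ii) For every $n$, any interval for $\Delta(0)$ with coverage at least $1-\alpha$ throughout $\mathcal Q$ has length at least $\delta_1\delta_2\tau$ with $P_0$-probability at least $1-2\alpha$.*

The factor $a_n$ in Assumption 3(c) therefore cannot be allowed to diverge. For example, take $\mathcal Y=\{0\}$, $\beta=0$, $r=1/2$, $\tau=n^{-3/4}$, and $\delta_1=\delta_2=n^{-1/32}/4$. Conditions (a), (b), and (M) hold, and the error product is $O(n^{-13/16})=o(n^{-1/2})$. Yet for $\alpha<1/2$, every uniformly valid interval needs length at least of order $n^{-13/16}$, while the efficient standard error is of order $n^{-7/8}$.

## 6 Discussion and Limitations

With tail-accurate nuisance fits, the efficient estimator supports one band across common and rare outcomes, even when the labeled fraction vanishes. Under the conditions of Theorem 2, the cost of simultaneous coverage at depth $D$ is a factor $\sqrt{2\log D}$ times the efficient standard error.

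The guarantees are asymptotic, and we report no experiments. We give no data-driven rule for $\beta$, whose admissible range depends on the learner. Assumption 2 requires all labeling probabilities to have the same order. When tail events are almost perfectly predictable, a positive ridge preserves validity, but we do not claim that the resulting width is optimal.

## Appendix A: Proofs

Constants $C$ depend only on the fixed constants in the assumptions and the algorithm. Probabilities refer to the data and multipliers jointly, except that $P_*$ conditions on the data. Process-level expectations are outer expectations where necessary.

### A.1 Weighted approximation and whole-line bands

We prove Theorem 1.

**Step 0: a maximal inequality and monotone classes.** Say that a class $\mathcal F$ with envelope $\bar f\le C$ is of *VC type* if, for every finitely supported $Q$ and $0<x\le1$, it is covered by $(C/x)^C$ balls of $L^2(Q)$-radius $x\|\bar f\|_{Q,2}$. Suppose that

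$$n\sup_{\mathcal F}Pf^2\le p^2,\qquad nP\bar f^2\le\bar p^2,\qquad 0<p\le\bar p,$$

and put $L=\log(e\bar p/p)$. Let $\Xi=\sup_{\mathcal F}|\sum_i\{f(O_i)-Pf\}|$, where the sum has at most $n$ terms.

Corollary 5.1 of Chernozhukov et al. (2014) gives $\mathbb E\Xi\le C(p\sqrt L+L)$. The inequality of Bousquet (2002) gives $\Xi\le2\mathbb E\Xi+p\sqrt{2x}+Cx$ with probability at least $1-e^{-x}$. Hence

$$P\{\Xi>C(p\sqrt{L+x}+L+x)\}\le e^{-x},\qquad x\ge0.\tag{4}$$

Let $b$ be a fixed bounded function, and let $g_y\in[0,1]$ be monotone in $y$. If $g_y\le g_{y'}$, then

$$Q[b^2(g_{y'}-g_y)^2]\le Q[b^2g_{y'}^2]-Q[b^2g_y^2].$$

Divide the range of $Q[b^2g_y^2]$ into $\lceil x^{-2}\rceil$ equal parts. This shows that $\{bg_y\}$ is of VC type with envelope $|b|\sup_yg_y$, on any index set.

Finite sums of VC-type classes are of VC type, with the envelopes added. Squares and pairwise products are of VC type with envelope $C\bar f$. Multiplication by a Rademacher sign preserves the property.

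**Step 1: increments, shells, and blocks.** Write

$$r\Psi_w(y)=b_{1w}\mu_w+b_{2w}\nu_w+b_{3w}Z_y,\tag{5}$$

where

$$b_{1w}=r\Big(1-\frac{I_w}{\pi_w}\Big),\qquad b_{2w}=\frac{rI_w}{\pi_w}\Big(1-\frac R\rho\Big),\qquad b_{3w}=\frac{rI_wR}{\pi_w\rho}.$$

These coefficients sum to $r$. Their absolute values are at most $Cr$, $CI_w(r+R)$, and $CI_wR$, respectively. Set $f_y=r\varphi(y)$, so that $f_{\pm\infty}=0$ and $v(y)=nPf_y^2$. The function

$$M_y=\sum_w\{|b_{1w}|\mu_w+|b_{2w}|\nu_w+b_{3w}Z_y+rF_w(y)\}$$

is nondecreasing in $y$ and bounded by $C$.

Since $F_w(y)=P[I_wRZ_y/(\pi_w\rho)]$, increments of $F_w$ are at most $\epsilon^{-2}$ times those of $H$. Thus, for $-\infty\le y<y'\le\infty$,

$$|f_{y'}-f_y|\le M_{y'}-M_y,\qquad nP(M_{y'}-M_y)\le CN\{H(y')-H(y)\}.\tag{6}$$

Boundedness of $M$ gives

$$nP(f_{y'}-f_y)^2\le CN\{H(y')-H(y)\},\qquad v(y)\le Cm(y).\tag{7}$$

A *shell* of index $j$ is a nonempty set $\{y\in\mathcal Y:e^j\le z(y)<e^{j+1}\}$, restricted to $H\le1/2$ (a left shell) or to $H>1/2$ (a right shell). Put $D_j=\max\{1,\min(j,\log N-j)\}$. On the shell, $|D(y)-D_j|\le1$ and $\log D_j\le\Lambda(y)$.

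For large $n$ the indices satisfy $1\le j\le\log N+1$. Each unit interval therefore contains $D_j$ for a bounded number of indices. For $\theta>1$ and $d\ge1$, it follows that

$$\sum_jD_j^{-2}\le C,\qquad\sum_{j:D_j>d}D_j^{-\theta}\le C_\theta d^{1-\theta}.\tag{8}$$

Also $\Lambda\le1+\log\log z$ for large $n$, so $\sup_{\mathcal Y}\Lambda/z\to0$.

Let $\mathcal C_d$ be the union of the shells with $D_j\le d$. Because $z_*\to\infty$, we have $z\ge Ne^{-d}$ on $\mathcal C_d$ for large $n$.

For $\eta\in(0,1)$, divide each shell into at most $4\eta^{-2}$ *blocks* according to the value of $\lfloor m(y)/(\eta^2e^j)\rfloor$. Choose a point $y_B$ in each nonempty block $B$. By (7), for $y\in B$,

$$|\sqrt{v(y)}-\sqrt{v(y_B)}|+|s(y)-s(y_B)|\le C\eta\sqrt{z(y)},\qquad|D(y)-D(y_B)|\le\eta^2.\tag{9}$$

**Step 2: the oracle processes.** Let $U(y)=\sum_if_y(O_i)$ and $U^*(y)=\sum_i\zeta_if_y(O_i)$. Let $V$ denote any of $U$, $U^*$, and $G$.

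On a left shell, $\{f_y\}$ is of VC type with envelope $\sup M_y$. On a right shell, use the complementary CDFs and the envelope $\sup(M_\infty-M_y)$. In both cases, (6) and monotone convergence give $nP\bar f^2\le Ce^j$. On a block, $\{f_y-f_{y_B}\}$ is of VC type with envelope $\sup_BM_y-\inf_BM_y$, and $nP\bar f^2\le C\eta^2e^j$.

Apply (4) to every shell and block, with $p=\bar p$ and $x=2\log D_j+4\log(e/\eta)$. By (8), the total failure probability is at most $C\eta^2$. For fixed $\eta$, the additive terms in (4) are $o(\sqrt{z\Lambda})$ uniformly. So for large $n$, with probability at least $1-C\eta^2$,

$$|V(y)|\le C\sqrt{z\Lambda\log(e/\eta)},\qquad|V(y)-V(y_B)|\le C\eta\sqrt{z\Lambda\log(e/\eta)}\tag{10}$$

for all $B$ and $y\in B$. For $V=G$, use (7) and Dudley's entropy bound, which bound the expected shell and block suprema by $Ce^{j/2}$ and $C\eta e^{j/2}$. Gaussian concentration then gives (10).

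In particular, $V=O_P(\sqrt{z\Lambda})$ uniformly. The same shell argument applies to $\{f_y^2\}$, to $\{RZ_y\}$ on left shells, and to $\{R(1-Z_y)\}$ on right shells. Their centered sums are therefore $O_P(\sqrt{z\Lambda})=o_P(z)$ uniformly.

To identify the constant, assume (2). Fix $\kappa'>2$ and $\theta\in(1,\kappa'/2)$. Bernstein's inequality, or the Gaussian tail bound when $V=G$, gives

$$P\{|V(y_B)|>\sqrt{2v(y_B)x}+Cx\}\le2e^{-x}.$$

Take $x=\theta\log D_j$ and sum over the blocks outside $\mathcal C_d$. By (2) and (8)–(10), with probability at least $1-C\eta^2-C_\theta\eta^{-2}d^{1-\theta}$,

$$|V(y)|\le s(y)\sqrt{\Lambda(y)}\,\big\{\sqrt{2\theta}+C_\theta\eta\sqrt{\log(e/\eta)}+o(1)\big\}\qquad\text{for all }y\notin\mathcal C_d.$$

Let $n\to\infty$, then $d\to\infty$, and then $\eta\to0$. We obtain

$$\lim_{d\to\infty}\limsup_nP\big\{|V(y)|>s(y)\sqrt{\kappa'\Lambda(y)}\text{ for some }y\in\mathcal Y\setminus\mathcal C_d\big\}=0.\tag{11}$$

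**Step 3: the nuisance remainder.** Replace $a_n$ by $a=\max(a_n,z_*^{-1/4})$. This preserves Assumption 3, including (E). Fix one fold, condition on its training sample, and work on the event in that assumption. Direct expansion, as in Hirata et al. (2026), gives

$$\begin{aligned}\widehat\Psi_w-\Psi_w={}&(\widehat\mu_w-\mu_w)\Big(1-\frac{I_w}{\widehat\pi_w}\Big)+\frac{I_w(\widehat\nu_w-\nu_w)}{\widehat\pi_w}\Big(1-\frac R{\widehat\rho}\Big)\\&+I_w(\nu_w-\mu_w)\Big(\frac1{\widehat\pi_w}-\frac1{\pi_w}\Big)+I_wR(Z_y-\nu_w)\Big(\frac1{\widehat\pi_w\widehat\rho}-\frac1{\pi_w\rho}\Big).\end{aligned}\tag{12}$$

The last two terms have mean zero. The first two have means

$$P\Big[\frac{(\widehat\mu_w-\mu_w)(\widehat\pi_w-\pi_w)}{\widehat\pi_w}\Big]\quad\text{and}\quad P\Big[\frac{I_w(\widehat\nu_w-\nu_w)(\widehat\rho-\rho)}{\widehat\pi_w\widehat\rho}\Big].$$

For second moments we use three facts:

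- $\mathbb E[(1-R/\widehat\rho)^2\mid X,W,S]\le C/r$.
- The two weight differences in (12) are at most $Cu_w$ and $Cu_w/r$ in absolute value.
- $\mathbb E[(Z_y-\mu_w)^2\mid X,W=w,S]=\nu_w(1-\nu_w)+(\nu_w-\mu_w)^2$.

With $\xi_y=r\{\widehat\psi(y)-\psi(y)\}$, Assumption 3(a)–(c) now gives

$$|\xi_y|\le C,\qquad nP\xi_y^2\le Ca^2z(y),\qquad n|P\xi_y|\le Ca\sqrt{z(y)\Lambda(y)}.\tag{13}$$

Under (M), apply Step 0 to the fitted version of (5). On a left shell, $\{\xi_y\}$ is of VC type with

$$nP\bar f^2\le CN\sup_y\Big\{H(y)+\sum_w\big(r\|\widehat\mu_w\|^2+\|I_w\widehat\nu_w\|^2\big)\Big\}\le Ce^j,$$

where the supremum is over the shell. The last inequality uses (b) and $\|\mu_w\|^2\vee\|I_w\nu_w\|^2\le F_w\le CH$. The fitted coefficients also sum to $r$, so complementary CDFs give the same bound on right shells. Thus (4) applies with $p=Cae^{j/2}$ and $L\le C\log(e/a)$.

Under (E), the class $\{\xi_y\}$ is of VC type with envelope $C(r+R)$, and $nP\bar f^2\le CN$. Then (4) applies with the same $p$ and with $L\le C\{L_*+\log(e/a)\}$.

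In either case, let $\bar L$ denote this upper bound on $L$. Then $a^2\bar L\to0$ and $\bar L/\sqrt{z_*}\to0$. Take $x=2\log D_j+\log(1/a)$ in (4). Outside an event of probability $Ca$, the centered fold sum of $\xi_y$, divided by $\sqrt{z\Lambda}$, is everywhere at most

$$C\Big\{a\sqrt{\bar L}+\bar L/\sqrt{z_*}+\sup_{\mathcal Y}\sqrt{\Lambda/z}\Big\}\to0.$$

The same bound holds for $\zeta\xi_y$ and $\xi_y^2$.

Add the means from (13), remove the conditioning, and sum over the $K$ folds. Writing $\xi_{yi}$ for the error of unit $i$, we have uniformly

$$\Big|\sum_i\xi_{yi}\Big|+\Big|\sum_i\zeta_i\xi_{yi}\Big|=o_P(\sqrt{z\Lambda}),\qquad\sum_i\xi_{yi}^2=o_P(z).$$

Put $\widehat U=N(\widehat\Delta-\Delta)$ and $\widehat U^*=N\Delta^*$. Then $\widehat U=U+\sum_i\xi_{yi}$ and $r\widehat\varphi_i=f_y(O_i)+\xi_{yi}-\widehat U/n$. Since $\sum_i\zeta_i=O_P(\sqrt n)$ and $\sup\Lambda/n\to0$, it follows that, uniformly,

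$$|\widehat U-U|+|\widehat U^*-U^*|=o_P(\sqrt{z\Lambda}),\qquad\sum_i\{r\widehat\varphi_i-f_y(O_i)\}^2=o_P(z).\tag{14}$$

This proves the linearization in part (i).

**Step 4: covariance and calibration.** Apply (4) to the product class with $p=\bar p=C\sqrt N$. This gives

$$\sup_{y,y'}\Big|\sum_if_y(O_i)f_{y'}(O_i)-nPf_yf_{y'}\Big|=O_P(\sqrt N).\tag{15}$$

Together with (14) and Cauchy–Schwarz, this proves $\sup r|\widehat\Omega-\Omega|=o_P(1)$. On the diagonal, Step 2 gives $\sum_if_y(O_i)^2=v+o_P(z)$. Hence $N^2\widehat\Omega(y,y)/n=v+o_P(z)$ uniformly.

On left shells, Step 2 gives $\sum_iR_iZ_{yi}=m+o_P(z)$. Since $N\ge2m$ and $\widehat N/N\to_P1$, the opposite count is at least $2m\widehat N/N-m-o_P(z)=m-o_P(z)$. Right shells are symmetric, so $\widehat m=m+o_P(z)$ uniformly. Therefore $\sup|\widehat D-D|=o_P(1)$.

Write $\widehat s=N\widehat{\mathrm{SE}}$, and note that $|\gamma(D)-\gamma(D')|\le\sqrt{\kappa|D-D'|}$. Under (2), we conclude that

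$$\sup_{\mathcal Y}|\widehat s/s-1|+\sup_{\mathcal Y}|\widehat\gamma-\gamma(D)|=o_P(1).\tag{16}$$

**Step 5: weighted Gaussian approximation.** Fix $d$ and $\eta$. The set $\mathcal C_d$ contains $J\le Cd\eta^{-2}$ blocks. The vector $(U(y_B)/\sqrt N)_B$ is a sum of i.i.d. centered vectors whose entries are $O(N^{-1/2})$, and its covariance is bounded.

Every subsequence has a further subsequence on which $J$ is constant and this covariance converges. Along it, the Lindeberg theorem shows that the vector has the same Gaussian limit as $(G(y_B)/\sqrt N)_B$. By (15) and the conditional Lindeberg theorem, $(U^*(y_B)/\sqrt N)_B$ has that limit conditionally, in probability.

Approximate $V/q$ by its value at $y_B$ on each block of $\mathcal C_d$, and by zero elsewhere. Outside $\mathcal C_d$, the error is at most

$$O_P(1)\sup_{D\ge d-1}\frac{\sqrt{1+\log D}}{\phi(D)},$$

which vanishes as $d\to\infty$. On $\mathcal C_d$, the error tends to zero in probability as $n\to\infty$ and then $\eta\to0$. This follows from (9), (10), the bound $|z(y)/z(y_B)-1|\le\eta^2$, and uniform continuity of $\phi$ on $[1,d+1]$.

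Markov's inequality transfers these approximation bounds to $P_*$. By (14), replacing $U$ and $U^*$ by $\widehat U$ and $\widehat U^*$ changes the weighted processes by $o_P(1)$. The finite-dimensional convergence now proves part (i).

**Step 6: coverage.** Assume (2), and let $T=\sup_{\mathcal Y}\{|\widehat U|/\widehat s-\widehat\gamma\}$. The band covers exactly when $T\le\widehat c$. By (10), (14), and (16),

$$|\widehat U|/\widehat s-\widehat\gamma=|U|/s-\gamma(D)+o_P(\sqrt\Lambda)\tag{17}$$

uniformly, and likewise for the starred processes.

Choose $\kappa'\in(2,\kappa)$ in (11). Since $\gamma(D)^2/(1+\log D)\to\kappa$, the left side of (17) is negative throughout $\mathcal Y\setminus\mathcal C_d$, with probability tending to one as $n\to\infty$ and then $d\to\infty$. The same holds for its starred version.

Define

$$T_0=0\vee\max_{B\subseteq\mathcal C_d}\{|U(y_B)|/s(y_B)-\gamma(D(y_B))\},$$

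and define $T_0^*$ from $U^*$ in the same way. Both are zero if $\mathcal C_d$ is empty. Fix $0<\varepsilon<\min(\alpha,1-\alpha)/3$. By (9), (10), and (17), we can choose $d$ so that, for all small $\eta$ and $h=C_d\,\eta\sqrt{\log(e/\eta)}$,

$$\limsup_nP\{|(T\vee0)-T_0|>h\}\le\varepsilon^2,\qquad\limsup_nP\{|(T^*\vee0)-T_0^*|>h\}\le\varepsilon^2.\tag{18}$$

We also need anti-concentration. Nazarov's inequality (Chernozhukov et al., 2017) states that a centered Gaussian vector $\Gamma\in\mathbb R^J$ with all standard deviations at least $\tau$ satisfies

$$P(\Gamma\le x+h\mathbf 1)-P(\Gamma\le x)\le(h/\tau)(\sqrt{2\log J}+2),\qquad x\in\mathbb R^J.$$

Now let $\Gamma$ be any centered Gaussian vector, let $\gamma_B\ge0$, and let $F_\Gamma$ be the CDF of $0\vee\max_B(|\Gamma_B|-\gamma_B)$. For $h\le\min(c_0/2,1)$, put $\tau=c_0/\sqrt{8\log(2J/h)}$. Coordinates with standard deviation below $\tau$ exceed $c_0/2$ in absolute value with total probability at most $h$. Apply Nazarov's inequality to the other coordinates and their negatives. This gives

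$$\sup_{x\ge c_0}\{F_\Gamma(x+h)-F_\Gamma(x-h)\}\le Ch\log(2eJ/h).$$

Since $J\le Cd\eta^{-2}$, we can fix $\eta$ so small that the right side is at most $\varepsilon^2$. The function $F_\Gamma$ is continuous on $(0,\infty)$.

Take a subsequence on which the coverage probability converges. Pass to a further subsequence as in Step 5, on which $s(y_B)/\sqrt N$ and $\gamma(D(y_B))$ also converge. The CDF of $T_0$ then converges to some $F_\Gamma$, uniformly on $[c_0/2,\infty)$. The conditional CDF of $T_0^*$ does the same in probability. By (18) and Markov's inequality,

$$\sup_{x\ge c_0}|P(T\le x)-F_\Gamma(x)|\le2\varepsilon+o(1),\qquad\sup_{x\ge c_0}|P_*(T^*\le x)-F_\Gamma(x)|\le3\varepsilon,$$

where the second bound holds with probability at least $1-\varepsilon-o(1)$.

On that event, $c_-\le\widehat c\le c_+$, where $c_\pm=\inf\{x\ge c_0:F_\Gamma(x)\ge1-\alpha\pm3\varepsilon\}$. The limiting coverage therefore lies between

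$$1-\alpha-6\varepsilon\qquad\text{and}\qquad\max\{F_\Gamma(c_0),\,1-\alpha+3\varepsilon\}+3\varepsilon.$$

As $\varepsilon$ is arbitrary, this proves validity.

Under (3), $\gamma(D(y_n))=0$. Then (17) and the Lindeberg theorem at $y_n$ give $\limsup_nP(T\le c_0)\le1-\alpha$. Hence $F_\Gamma(c_0)\le1-\alpha+2\varepsilon$, which proves exactness and completes part (ii).

**Step 7: width.** By (10) and (18), $T^*\vee0=O_P(1)$. Markov's inequality then gives $\widehat c=O_P(1)$. The first width formula follows from (16), $\widehat c\ge c_0$, and $s^2\le Cz$.

If $\lambda=0$ and $\beta=o(m)$, then (2) gives $s^2\sim v$. If also $D\to\infty$, then $\widehat c+\gamma(D)=\{1+o_P(1)\}\sqrt{\kappa\log D}$. This proves part (iii). ∎

### A.2 Histogram learners

We prove Proposition 1. Fix a fold and an arm. For a cell $c$, let

$$p_c=P\{(X,S)\in c,\,W=w\},\qquad\nu_c(y)=P\{Y\le y\mid(X,S)\in c,\,W=w,\,R=1\}.$$

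By Assumption 2, $|\nu_c-\nu_w|\le h_n\sqrt t$ on the cell, and $\sum_cp_c\nu_c(y)\le H(y)/\epsilon$.

Chernoff's bound shows that, with probability tending to one, all total and labeled training counts are within a factor $1\pm C\sqrt{k_n\log N/N}$ of their means. Condition on such counts. Each $\widehat\nu_c$ is then the empirical CDF of $n_c\ge N/(Ck_n)$ independent draws from $\nu_c$.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the second moment of the supremum of the empirical process over a VC-type class by $CP\bar f^2$. On a left shell, it gives $\mathbb E\sup_y(\widehat\nu_c-\nu_c)^2\le C\sup_y\nu_c/n_c$. By monotonicity of the $\nu_c$,

$$\mathbb E\sup_y\frac N{z(y)}\sum_cp_c(\widehat\nu_c-\nu_c)^2\le\frac{Ck_n}N.$$

Complementary CDFs give the same bound on right shells. There are $O(\log N)$ shells. Summing over them and adding the approximation error proves the bound for $\widehat\nu_w$.

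For an $X$-cell $A$, let $p_{c\mid A}$ be the arm-$w$ conditional probabilities of its subcells. The average $\sum_cp_{c\mid A}\nu_c$ is within $2h_n\sqrt t$ of $\mu_w$ on $A$. On the count event, therefore,

$$|\widehat\mu_w-\mu_w|\le2\sum_cp_{c\mid A}|\widehat\nu_c-\nu_c|+C\delta_n\sum_cp_{c\mid A}\nu_c+2h_n\sqrt t\qquad\text{on }A.$$

Square and integrate, using Jensen's inequality and $P(X\in A)\le P(X\in A,W=w)/\epsilon$. This proves the bound for $\widehat\mu_w$ on left shells. Complements handle right shells.

The fits are monotone, and $\|I_w(Z_y-\mu_w)\|^2\le\min(F_w,1-F_w)\le Ct$. The stated conditions on $u_w$ therefore give Assumption 3. ∎

### A.3 The local minimax constant

We prove Theorem 2.

**Step 1: nearly orthogonal directions.** Let $J=\lfloor d_n/(20\log d_n)\rfloor$, so that $\log J\sim\log d_n$. By continuity of $H$, choose $y_1<\dots<y_J$ in $\mathcal W_n$ with $H(y_{j+1})=d_n^{20}H(y_j)$.

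Let $\Sigma$ be the correlation matrix of the $\varphi(y_j)$. For $j<l$, (6) gives $|nPf_{y_j}f_{y_l}|\le CnP|f_{y_j}|\le Cm(y_j)$. Since $v\ge\epsilon m$,

$$|\Sigma_{jl}|\le Cd_n^{-10},\qquad j\ne l.\tag{19}$$

Decompose $\varphi=\varphi^X+\varphi^S+\varphi^Y$. Here $\varphi^X=\mu_1-\mu_0-\Delta$, and $\varphi^S$ and $\varphi^Y$ are the arm differences of the second and third terms of $\Psi_w$. The components are orthogonal, because

$$\mathbb E\varphi^X=0,\qquad\mathbb E[\varphi^S\mid X,W]=0,\qquad\mathbb E[\varphi^Y\mid X,W,S,R]=0.\tag{20}$$

For $a\in\{X,S,Y\}$, put $g_j^a=\varphi^a(y_j)/\{\sqrt n\,\sigma(y_j)\}$. Then $n\sum_aP[g_j^ag_l^a]=\Sigma_{jl}$, and $|g_j^a|\le C/\sqrt{v(y_j)}\le Ce^{-d_n/4}$.

For $\theta\in\Theta=[-J^2,J^2]^J$, define

$$h^a=\sum_j\theta_jg_j^a,\qquad\frac{dP_\theta}{dP}=\prod_a(1+h^a).$$

Here $|h^a|\le b:=CJ^3e^{-d_n/4}$. By (20), $P_\theta$ is a probability law with the same $\pi$ and $\rho$ as $P$. Thus $P_\theta\in\mathcal P_n$ for large $n$. Since $\|h^a\|\le J^3/\sqrt n$,

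$$\Big\|\frac{dP_\theta}{dP}-1-\sum_ah^a\Big\|\le\frac{CbJ^3}{\sqrt n}.\tag{21}$$

**Step 2: movement of the target.** The weights are unchanged, so $F_{w,\theta}(y)=P_\theta[I_wRZ_y/(\pi_w\rho)]$. By (20), the linear term $\sum_ah^a$ changes $\Delta(y_j)$ by

$$\sum_aP[\varphi^a(y_j)h^a]=\sigma(y_j)(\Sigma\theta)_j/\sqrt n.$$

On $\mathcal W_n$, we have $\|I_wRZ_y/(\pi_w\rho)\|^2\le Ct(y)/r\le C\sigma^2(y)$. Cauchy–Schwarz, (19), and (21) therefore give

$$\frac{\sqrt n\,\{\Delta_{P_\theta}(y_j)-\Delta(y_j)\}}{\sigma(y_j)}=\theta_j+o(1),\tag{22}$$

uniformly in $j$ and $\theta$.

**Step 3: the likelihood.** Draw $\theta$ uniformly from $\Theta$, and then draw the sample from $P_\theta$. Define

$$Q_j=\sum_i\sum_ag_j^a(O_i),\qquad\widehat\Sigma_{jl}=\sum_i\sum_ag_j^a(O_i)g_l^a(O_i).$$

Under each $P_\theta$, $\widehat\Sigma_{jl}$ has mean $\Sigma_{jl}+O(b)$ and variance $O(e^{-d_n/2})$. Chebyshev's inequality and a union bound give $\max_{j,l}|\widehat\Sigma_{jl}-\Sigma_{jl}|\le e^{-d_n/8}$ with probability tending to one.

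On that event, use (19) and the expansion $\log(1+x)=x-\frac12x^2\{1+O(b)\}$ for $|x|\le b$. Uniformly over $\vartheta\in\Theta$,

$$\log\prod_i\frac{dP_\vartheta}{dP}(O_i)=\vartheta^\top Q-\tfrac12\|\vartheta\|^2+O\big\{J^6(d_n^{-10}+e^{-d_n/8}+b)\big\},\tag{23}$$

and the remainder tends to zero.

By (19) and (21), $Q_j$ has mean $\theta_j+o(1)$ and bounded variance under $P_\theta$. Hence $\max_j|Q_j-\theta_j|\le J^{3/4}$ with probability $1-O(J^{-1/2})$. The prior gives $\max_j|\theta_j|\le J^2-2J^{3/4}$ with probability $1-O(J^{-1/4})$. When both events occur, the law $N(Q,I_J)$ assigns mass at least $1/2$ to $\Theta$ for large $n$.

Together with (23), this shows that, with probability tending to one, the posterior density of $\theta$ is at most three times the $N(Q,I_J)$ density.

**Step 4: narrow bands miss.** Fix $\kappa''\in(\kappa',2)$. Suppose a band satisfies the width restriction and covers $\Delta_{P_\theta}$. By (22), for large $n$, $\theta$ then lies in a box determined by the band whose half-sides are at most $x_J=\sqrt{\kappa''\log J}$. On the event of Step 3, such a box has posterior mass at most

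$$3\{1-2\Phi(-x_J)\}^J\le3\exp\{-2J^{1-\kappa''/2+o(1)}\}\to0.$$

The prior average of the success probability thus tends to zero, and so does its infimum. This proves part (i).

**Step 5: attainment.** Take any sequence $P'\in\mathcal P_n$, and put $b'=e^{-d_n/8}$. Conditional probabilities under $P'$ and $P$ agree up to factors $1+O(b')$. Hence $|\nu_w'-\nu_w|\le Cb'\nu_w$ and $|\mu_w'-\mu_w|\le Cb'\mu_w$. The nuisances of $P$ therefore satisfy Assumption 3 with (M) on $\mathcal W_n$ under $P'$, after halving $\epsilon$.

By (12), $\|\psi'-\psi\|^2\le Cb'^2t/r$ on $\mathcal W_n$. It follows that $N$, $m$, and $\sigma$ change by factors $1+o(1)$, uniformly on $\mathcal W_n$, and that (2) holds under $P'$.

For each fixed $d$, the set $\mathcal C_d$ is eventually empty. Step 6 of Appendix A.1 then gives $T\le0$ with probability tending to one, so the band covers. By Theorem 1(iii), its half-width is $\{1+o_P(1)\}\sigma(y)\sqrt{\kappa\log d_n/n}$, uniformly on $\mathcal W_n$. Since $\kappa<\kappa'$, part (ii) follows. ∎

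### A.4 The product lower bound

We prove Theorem 3. Let $X$ be uniform on $[0,1]$, let $S$ be constant, and let $Y\in\{0,1\}$ and $\pi_w=1/2$. Under $P_0$, set $\rho=r$ and $P(Y=0\mid X,W)=\frac12\mathbf 1\{X\le\tau\}$. Then $\Delta(0)=0$.

For an integer $k$, divide $[0,\tau]$ into $k$ equal cells. Let $\chi(x)\in\{-1,1\}$ be constant on each half of each cell, with opposite signs on the two halves. Define $P_\chi$ by changing only arm 1 on $[0,\tau]$, where

$$\rho=r(1+\delta_2\chi),\qquad\nu_1(0,x)=\mu_1(0,x)=\frac12+\frac{\delta_1\chi}{1+\delta_2\chi}.$$

Let $\mathcal Q$ consist of $P_0$ and all such laws, over all $k$.

Both $\rho$ and $\rho\nu_1=r(1+\delta_2\chi)/2+r\delta_1\chi$ are affine in $\chi$, and $\chi$ integrates to zero. Hence $P(R=1)=r$ and $t(0)=\tau/2$ throughout $\mathcal Q$. The error bounds in part (i) follow from the displayed formulas. Under every $P_\chi$,

$$\Delta(0)=\frac{\delta_1\tau}2\Big(\frac1{1+\delta_2}-\frac1{1-\delta_2}\Big)=-\frac{\delta_1\delta_2\tau}{1-\delta_2^2}.$$

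Choose the orientations of the $k$ cells independently and uniformly. Given $X=x$, the law of a record is affine in $\chi(x)$ and averages to its law under $P_0$. If no two of $X_1,\dots,X_n$ share a cell, the relevant signs are independent. The mixture then agrees with $P_0^{\otimes n}$, conditionally on the covariates. Their total variation distance is therefore at most $n^2/k$.

An interval that is valid on $\mathcal Q$ contains $-\delta_1\delta_2\tau/(1-\delta_2^2)$ with $P_0$-probability at least $1-\alpha-n^2/k$. It contains zero with $P_0$-probability at least $1-\alpha$. Letting $k\to\infty$ proves part (ii). ∎
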